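# Online Embedding of Service Chains on Unit-Capacity Instances: Short Detours Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** A service chain request must be routed through ℓ network functions, in order, using at most $r$ hops of an undirected network. Lukovszki and Schmid gave an $O(\log \ell)$-competitive admission algorithm for capacities $\Omega(\log\ell)$. For unit capacities, the known guarantees are linear in ℓ, even offline. We ask whether a slightly longer route can substitute for the missing capacity, and show that it can, provided each function instance has its own capacity.

Let the algorithm use $(1+\varepsilon)r$ hops, where $0<\varepsilon<1$, while the optimum is held to $r$. We prove that the optimal randomized competitive ratio is then $\min\{\ell,1/\varepsilon\}$, up to factors polylogarithmic in ℓ. We also give a polynomial-time algorithm with ratio $O(\varepsilon^{-1}\log^2\ell\,\log(n\ell))$ on $n$-node networks. Capacities are never exceeded. Polylogarithmic ratios are impossible without slack, without randomization, or if two functions may share one unit of capacity.

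## 1 Introduction

Virtualized networks run firewalls, proxies and similar functions as software instances at many locations. A *service chain* takes a flow through one instance of each required function. Instances have limited capacity and flows have limited tolerance for delay, so the operator must decide which flows to accept and where to process them.

These two limits differ in nature. An instance that serves one customer may be unable to serve a second, whereas a route one percent longer than planned is often acceptable. The known polylogarithmic guarantees nevertheless rely on generous capacities.

### 1.1 Paper Scope

We study the Online Service Chain Embedding Problem (OSCEP) of Lukovszki and Schmid [13]. Their algorithm ACE needs logarithmic capacities, and their hardness results concern unit capacities. Both treat the admissible chains as an arbitrary family of sets. Chains, however, live in a metric space, and instances of the same function are interchangeable. This suggests a question:

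> Does the difficulty of unit capacities survive an arbitrarily small relaxation of the length bound?

A chain can be blocked at many positions, and all repairs together must fit into $\varepsilon r$ extra hops. Moreover, the network need not offer any substitute near a blocked instance. Our starting point is that chains which collide often are close to many other chains, and these supply the substitutes.

### 1.2 Our Contribution

We assume per-instance capacities, a common hop bound $r$, and $0<\varepsilon<1$. Our algorithms use at most $(1+\varepsilon)r$ hops and work for all positive integer capacities.

1. We give a polynomial-time randomized online algorithm with ratio $O(\varepsilon^{-1}\log^2\ell\,\log(n\ell))$. It yields a deterministic offline approximation with the same ratio (Theorem 3.3).
2. We give a randomized online algorithm with ratio $O(\varepsilon^{-1}\log^{13}\ell)$, independent of the network size (Theorem 4.3). It does not run in polynomial time.
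3. Every randomized online algorithm has ratio $\Omega(\log\ell+\mu/\log(2\mu))$, where $\mu=\min\{\ell,1/\varepsilon\}$. Every deterministic one has ratio $\Omega(\ell)$ (Theorems 5.1 and 5.2).
4. The offline problem is hard to approximate within a polynomial in ℓ if there is no slack, or if two functions may share a unit of capacity (Theorem 5.3).

### 1.3 Outline

Section 2 defines the model and reviews earlier work. Sections 3 and 4 present the two algorithms. Section 5 contains the lower bounds, and Section 6 concludes.

## 2 Model

The network is an undirected graph with $n$ nodes and hop distance $d$. There are $\ell\ge2$ function types. Each instance of a function is located at a node and has its own positive integer capacity. We split an instance of capacity $\kappa$ into $\kappa$ *slots* at that node.

A *chain* is a sequence $x=(x_1,\dots,x_\ell)$, where $x_i$ is a slot of type $i$. We call $i$ a *stage* and $(x_i,x_{i+1})$ a *step*. For an interval $J$ of stages, let
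$$|x|_J=\sum_{i,\,i+1\in J}d(x_i,x_{i+1}),\qquad |x|=|x|_{[1,\ell]}.$$
The *route length* of $x$ for a request $(s,t)$ is $d(s,x_1)+|x|+d(x_\ell,t)$.

The network and $r$ are known in advance, and requests arrive one at a time. Each is either rejected or permanently assigned a chain. Assigned chains must be disjoint. The offline optimum OFF admits the maximum number OPT of requests with route lengths at most $r$. Our algorithms may use *short* chains, meaning those of route length at most $(1+\varepsilon)r$.

An algorithm is $\rho$-competitive if it admits at least $\mathrm{OPT}/\rho$ requests in expectation on every sequence fixed in advance. Logarithms are binary, and $h=\lceil\log\ell\rceil+1$ throughout.

Both algorithms use the exponential prices of [2, 13]. They *register* sets of slots, which is only bookkeeping and consumes no capacity. A slot contained in $j$ registered sets has price $2^j-1$. The price of a set is the sum of the prices of its slots.

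**Lemma 2.1** (after [2, 13]). *Suppose $A$ sets are registered, each having size at most $q$ and price at most $q$ at its registration. Then every slot lies in at most $1+\log(q+1)$ of them, and the prices of all slots sum to at most $2qA$.*

*Proof.* A slot of price above $q$ is never registered again. A registration increases the total price by the price of the set plus its size. ∎

### 2.1 Putting the Model into Perspective

In [13], capacities belong to nodes. With one instance per node, the two models coincide. The remarks after Theorem 4.3 cover nodes with several instances.

ACE builds on the virtual circuit algorithm of Awerbuch, Azar and Plotkin [2]. Even, Medina and Patt-Shamir [9] handle much richer requests, again with logarithmic capacities. Rost and Schmid [14] approximate the offline problem by randomized rounding, under assumptions on demands and benefits.

For unit capacities, the best guarantees we know come from set packing. Greedy admission is $(\ell+1)$-competitive, because an admitted chain meets at most ℓ chains of OFF. For constant ℓ, offline local search achieves about $\ell/3$ [7]. Tröbst and Udwani [15] show that a linear ratio is unavoidable for online set packing, even with randomization.

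A related phenomenon is known for undirected disjoint paths, where constant congestion permits a polylogarithmic approximation [5]. Here we relax the length and keep capacities exact.

## 3 Competitive Online Algorithm

### 3.1 Algorithm

Let $L=\lceil2+\log(\ell+1)\rceil$ and $K=\lceil C\,Lh\log(n\ell)/\varepsilon\rceil$, for a sufficiently large constant $C$. The algorithm COPIES maintains $K$ solutions, called *colours*, with one common system of prices. It first picks a colour $w^*$ uniformly at random.

- When a request arrives, look for a colour $w$ and a short chain of price at most ℓ that is disjoint from all chains of colour $w$.
- If such a pair exists, choose one by a fixed rule and register the chain with colour $w$.
- Admit the request exactly when its chain is registered with colour $w^*$.

Dynamic programming over stage, slot and hops used finds the cheapest short chain available to each colour. The running time per request is polynomial in $n$, $1/\varepsilon$ and the number of slots. Filling several solutions and selecting one at random are standard devices in call control [1, 3].

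### 3.2 Analysis

Let $A$ be the number of registered requests. Let $N$ be the number of requests that OFF admits but COPIES does not register. We view the $A$ registered chains and these $N$ chains of OFF as *particles*, moving from slot to slot as the stage increases. Registered chains keep their colours, and the chains of OFF are *white*. By Lemma 2.1, at most $L$ particles visit any slot.

We define a random position at which a white particle can avoid a given colour (Lemma 3.1), and show that this position moves little on average (Lemma 3.2). If $N$ were much larger than $A$, this would produce a chain that COPIES should have registered.

**Clusters.** Every $n$-point metric is dominated by a random ultrametric that expands each distance by $O(\log n)$ in expectation [10]. Apply this to the metric $\min\{r,d(u,v)+r/\ell\}$ on distinct nodes. Round distances up to the values $\Delta_j=2^{j-1}r/\ell$, and cap them at $\Delta_h\in[r,2r)$. Put distinct slots of the same node at distance $\Delta_1$. We obtain an ultrametric $D$ on slots with
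$$D(u,v)\ge\min\{r,d(u,v)\},\qquad \mathbb E\,D(u,v)\le O(\log(n\ell))\,(d(u,v)+r/\ell).\tag{1}$$
The *clusters* of level $j\ge1$ are the classes of the relation $D\le\Delta_j$. Those of level 0 are single slots. The clusters form a tree whose root has level $h$.

**Displacement.** A *configuration* places the particles on slots, at most $L$ on each. Let $\nu(B)$ count the particles in a cluster $B$, and let $\nu_w(B)$ count those of colour $w$.

Draw one threshold $\theta$ uniformly from $[1/(4L),1/(2L)]$. Call $B$ *crowded for $w$* if $\nu_w(B)>\theta\nu(B)$. A cluster is crowded for at most $4L$ colours.

Ignore the at most $4L$ colours that have more than $(N+A)/(4L)$ particles. A *pair* $(x,w)$ consists of a white particle and one of the remaining colours. There are at least $NK/2$ pairs, and the root is never crowded for the colour of a pair.

Each pair receives a distribution $\pi_{x,w}$ on slots. If no cluster containing $x$ is crowded for $w$, the pair is *at home*, and $\pi_{x,w}$ is concentrated on the slot of $x$. Otherwise the pair is *sent to* the parent $P$ of the highest such cluster. In that case, put
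$$a_w(B)=\nu(B)-L\nu_w(B).$$
Starting from $P$, descend to a slot by repeatedly choosing a child $B$ with probability proportional to $a_w(B)^+=\max\{0,a_w(B)\}$. This defines $\pi_{x,w}$.

Since $P$ is not crowded, $a_w(P)\ge\nu(P)/2>0$. The weights of the children of $B$ sum to at least $a_w(B)$. Hence the descent is well defined, and by induction
$$\Pr[\text{the descent reaches }B]\le 2a_w(B)^+/\nu(P).\tag{2}$$
Let $n_w(P)$ count the pairs of colour $w$ sent to $P$. Their particles lie in crowded children of $P$, so
$$n_w(P)\le\min\{\nu(P),\,4L\nu_w(P)\}.\tag{3}$$

**Lemma 3.1.** *Every slot in the support of $\pi_{x,w}$ holds a particle, but none of colour $w$. For every slot $v$, we have $\sum_{(x,w)}\pi_{x,w}(v)\le2K$.*

*Proof.* A slot holding colour $w$ is crowded for $w$ and has $a_w\le0$. An empty slot has $a_w=0$. This proves the first claim.

Pairs at home contribute at most $K$ to the sum, since the white chains are disjoint. By (2) and (3), each of the $h$ proper ancestors $P$ of $v$ contributes at most $4L\nu(P)\cdot2L/\nu(P)$. Finally, $8L^2h\le K$. ∎

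Now let one particle move. A pair $(x,w)$ is *exempt* if $x$ is the moving particle and the pair is at home both before and after the move. Every other pair *pays* the minimum expected $D$-distance over all couplings of its old and new distributions.

**Lemma 3.2.** *If a particle moves from $u$ to $u'$, the total payment is $O(Lh)\,D(u,u')$ in expectation over $\theta$.*

*Proof.* Let $D(u,u')=\Delta_j$, and let $U$ be the level-$j$ cluster containing both slots. Counts change only strictly below $U$, in two clusters per level. A pair with a positive payment falls into one of three cases.

*Case 1: $x$ moves, and neither $U$ nor any ancestor of $U$ is crowded for $w$.* Both distributions lie in $U$. As the pair is not exempt, a cluster containing $x$ is crowded before or after the move. This happens for at most $8Lh$ colours, each paying at most $\Delta_j$.

*Case 2: $x$ does not move, but its highest crowded cluster changes, appears or disappears.* Let $B$ be the higher of the old and new clusters, or the only one. Then $B$ changes status, and both distributions lie in the parent of $B$.

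Suppose $B$ contains $\nu_0\ge1$ stationary particles. The absolute changes of the fractions $\nu_w(B)/\nu(B)$ sum over $w$ to at most $2/(\nu_0+1)$. The density of $\theta$ is $4L$, so $B$ accounts for at most $8L$ pairs in expectation. The expected payment in this case is at most $16L\sum_{i\le j}\Delta_i\le32L\Delta_j$.

*Case 3: the pair is sent to the same cluster $P$ before and after.* Only the at most $2h$ clusters $P$ containing $u$ or $u'$ matter. Let $g_w=L$ if the moving particle has colour $w$, and $g_w=1$ otherwise.

Couple the two descents so that they agree as long as possible. At a cluster $B$, the vector of child weights changes by at most $2g_w$ in the 1-norm. Its old sum is at least the old value of $a_w(B)$. So if both descents reach $B$, they separate there with probability at most $2g_w/a_w(B)$. By (2), the unconditional probability is at most $4g_w/\nu(P)$.

Separation is possible only at levels $i\le j$, at two clusters per level, and costs at most $\Delta_i$. The pair therefore pays at most $16g_w\Delta_j/\nu(P)$. By (3), $\sum_wg_wn_w(P)\le5L\nu(P)$. The payment in this case is at most $160Lh\Delta_j$. ∎

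**Theorem 3.3.** *With per-instance capacities and routes of length at most $(1+\varepsilon)r$, COPIES is $O(\varepsilon^{-1}\log^2\ell\,\log(n\ell))$-competitive. Offline, its largest colour class achieves the same ratio deterministically.*

*Proof.* Every colour class is feasible, and their average size is $A/K$. As $\mathrm{OPT}\le A+N$, it suffices to show $N\le24A$. Suppose otherwise.

Start with all particles at stage 1. Move them one at a time to stage 2, then to stage 3, and so on. For each pair, compose the optimal couplings into a random trajectory. Record its position whenever all particles are at the same stage. By Lemma 3.1, the recorded positions form a chain $x^w$ that avoids colour $w$.

Define the *cost* of the pair as the $D$-length of its non-exempt transitions, plus $D(x_1,x_1^w)+D(x_\ell,x_\ell^w)$. If the cost is at most $\varepsilon r<r$, then by (1) each of its terms bounds the corresponding true distance. Exempt transitions are distinct steps of $x$. So in this event $x^w$ is short for the request of $x$.

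Every particle has length at most $2r$. By (1) and Lemma 3.2, the transitions cost $O(Lh\log(n\ell))(N+A)r$ in total, in expectation. In any configuration at most $4LA$ pairs are away from home, because the maximal crowded clusters of a colour are disjoint. Thus the endpoint terms add at most $16LAr$. For large $C$, a uniformly random pair has expected cost at most $\varepsilon r/3$.

By Lemmas 2.1 and 3.1, its chain has expected final price at most
$$\frac{2K\cdot2\ell A}{NK/2}<\frac{\ell}{3}.$$
By Markov's inequality, some outcome $x^w$ is short and has price at most ℓ. Prices and colour classes only grow, so this chain was eligible when the request of $x$ arrived. That request would have been registered, a contradiction. ∎

## 4 Independence of the Network Size

The factor $\log n$ comes from clustering the network. We now cluster the stages instead, by recursive halving. Nested intervals play a similar role in packet routing [12].

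### 4.1 Algorithm

In this section, set
$$k=h+1,\quad q=(k+1)\ell,\quad L=\lceil3+2\log(q+1)\rceil,\quad m=kL,\quad M=mh.$$
For a sufficiently large constant $C$, set
$$\Gamma=Ckmh^2=O(\log^5\ell),\qquad p=\frac{\varepsilon}{M\Gamma}=\Omega\!\left(\frac{\varepsilon}{\log^8\ell}\right).$$

A *plan* is a family of at most $k+1$ chains, of total length at most $\Gamma r$, that uses no slot more than twice. Its price is the price of its set of slots.

A plan *works* for a request if its slots contain a short chain disjoint from all chains admitted so far. It is *reliable* if it works with probability at least $1/2$. This probability is over the algorithm's earlier coins, without conditioning on their actual outcomes.

The algorithm PLANS handles a request as follows.

- If no reliable plan has price at most $q$, reject. Otherwise register the slot set of the first such plan in a fixed order.
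- Declare the plan *active* with probability $p$, independently of everything else.
- If the plan is active and works, admit the request on the first suitable chain. Otherwise reject.

Reliability can be decided by enumeration. By induction, the registered plans depend only on the request sequence. If $A$ plans are registered, at least $pA/2$ requests are admitted in expectation.

### 4.2 Analysis

We first show that $k$ disjoint tracks suffice to evade fewer than $k$ chains cheaply. We then construct such tracks near the chains of OFF. The first proof uses a matching potential, as in the analysis of server problems [6].

**Lemma 4.1.** *Consider $k$ disjoint partial chains on an interval $J$, called tracks. Let their total length be $\lambda$, and let their slots have diameter at most $\delta$. Let $Z$ be a set of fewer than $k$ disjoint chains. Then the slots of the tracks contain a partial chain on $J$ that avoids $Z$ and has length at most $\lambda+k\delta+\sum_{z\in Z}|z|_J$.*

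*Proof.* Place a walker and one pebble for each $z\in Z$ on distinct tracks. We maintain that whenever $z$ occupies a track slot, its pebble is there too. This can be arranged at the first stage, and it keeps the walker off $Z$. At stage $i$, let
$$\Phi=\sum_{z\in Z}\min\{\delta,\ d(z_i,\text{pebble of }z)\}.$$
Initially $\Phi\le k\delta$.

Advance everything by one stage. The walker's movement plus the change in $\Phi$ is at most the total length of this step over all tracks and all of $Z$.

Next, process each $z$ that occupies a track slot not holding its pebble. Exchange its pebble with whatever is on that slot, if anything. If the exchange spans distance $e\le\delta$, the term of $z$ falls by $e$. In return, at most one other object moves: the walker travels $e$, or another term rises by at most $e$. Since the chains of $Z$ are disjoint, no correctly placed pebble is disturbed. Summing over the stages proves the claim. ∎

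For the construction, let $X$ be any multiset of chains with total length $\Lambda$ and at most $L$ chains on each slot.

**Cells.** Halve $[1,\ell]$ recursively down to single stages. The resulting *blocks* occupy $h$ levels. For a block $J$, join two chains if they share a slot at a stage in $J$. The connected components are the *$J$-components*.

A $J$-component, and each of its members, is *light in $J$* if it has fewer than $M$ members, and *heavy* otherwise. Lightness passes to sub-blocks, and every chain is light in a single stage.

The *cells* of a chain are the maximal blocks in which it is light. They partition $[1,\ell]$. Two chains sharing a slot at stage $i$ have the same cell around $i$. A chain is *remote* if $[1,\ell]$ is its only cell.

**Teams.** Let $Q$ be a heavy $I$-component, and put $\lambda(Q)=\sum_{y\in Q}|y|_I$. Its steps in $I$ form a connected graph of total length at most $\lambda(Q)$. Doubling a spanning tree gives a tour of length at most $2\lambda(Q)$.

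Let $J$ be a half of $I$, and let $Q'$ consist of the members of $Q$ that are light in $J$. If $|Q'|\ge m$, order its members by when the tour first visits their slot at the first stage of $J$. Cut this order into *teams* of between $m$ and $2m-1$ members. Note that $J$ is a cell of each member.

The *weight* $\omega(T)$ of a team is the total length of its members on $J$, plus the diameter of their slots on $J$. The diameter is at most that total length plus the length of the team's portion of the tour. So the teams of $(Q,J)$ weigh at most $4\lambda(Q)$ together. Summing over halves, components and levels gives
$$\sum_T\omega(T)\le8h\Lambda.\tag{4}$$

Any set of slots meeting all members of a team has size at least $m/L=k$. By Menger's theorem, the team's steps on $J$ contain $k$ disjoint tracks. Fix such tracks for every team.

**Legs.** Every non-remote chain $x$ places a token on itself in the block $[1,\ell]$. A token on a heavy component $Q$ of a block $I$ is copied to each half $J$. There it is treated as follows.

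1. If its host chain is heavy in $J$, it stays on that host.
2. If its host belongs to a team $T$ of $(Q,J)$, it stops. We call $(J,T)$ a *leg* of $x$.
3. Otherwise $|Q'|<m$. All tokens on $Q'$ move to distinct members of $Q\setminus Q'$.

By induction, a chain carries at most $j+1\le h$ tokens in a block of depth $j$. Indeed, rule 3 moves fewer than $mh=M$ tokens. The set $Q\setminus Q'$ is a nonempty union of heavy $J$-components, so it has at least $M$ members, and each receives at most one token. In particular,
$$\text{each team occurs in a leg of at most }2mh\text{ chains.}\tag{5}$$

The legs of $x$ partition $[1,\ell]$ and refine its cells. Following the host on each leg gives a chain $x'$, the *shadow* of $x$. For a cell $J=[i,j]$ of $x$, define
$$b(x,J)=d(x_i,x'_i)+|x'|_J+d(x'_j,x_j)+\sum_{\text{legs }(J',T),\ J'\subseteq J}\omega(T).$$
Let $b(x)$ be the sum over all cells of $x$, with $b(x)=0$ for remote chains.

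**Lemma 4.2.** $\sum_{x\in X}b(x)=O(mh^2\Lambda)$.

*Proof.* By (4) and (5), the weights contribute at most $16mh^2\Lambda$.

For the other terms, associate a walk with each token in a block. It runs from the first slot of the token's host in that block to the last.

- If the token stops, the walk follows the host.
- If the token stays, it joins the walks of the two halves by one step of the host.
- If the token moves, it goes to the new host, proceeds as for a staying token, and returns.

For a cell of $x$, this walk starts and ends on $x$ and visits the shadow in order. So its length bounds the first three terms of $b(x,J)$.

Across all these walks, each step of each chain is used at most $h$ times per level. This contributes at most $h^2\Lambda$. A move costs at most $2\lambda(Q)$, and each $(Q,J)$ causes fewer than $mh$ moves. Moves therefore contribute at most $4mh^2\Lambda$. ∎

**Theorem 4.3.** *With per-instance capacities and routes of length at most $(1+\varepsilon)r$, PLANS is $O(\varepsilon^{-1}\log^{13}\ell)$-competitive.*

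*Proof.* Let $N$ be the number of requests that OFF admits and for which no plan is registered. We show $N\le\Gamma A$, which gives the ratio $2(\Gamma+1)/p$.

Suppose $N>\Gamma A$. Let $X$ consist of these $N$ chains of OFF, again called white, and all chains of registered plans. By Lemma 2.1, at most $L$ of them use any slot. Also $\Lambda\le Nr+A\Gamma r\le2Nr$. The multiset $X$, and hence the construction above, does not depend on the coins.

For a white chain $x$, form a candidate $\Pi_x$ from $x$ and the $k$ disjoint chains obtained by concatenating the tracks of its legs. If $x$ is remote, let $\Pi_x=\{x\}$. We check three conditions and show that each fails for at most $N/5$ candidates.

*Length.* A junction between consecutive legs costs at most one step of the shadow plus two team diameters. Hence $\Pi_x$ has total length at most $(k+1)r+2k\,b(x)$. By Lemma 4.2, this averages at most $\Gamma r/5$ over the white chains. So at most $N/5$ candidates fail to be plans.

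*Price.* A slot of stage $i$ lies on at most $L$ chains of $X$. Each belongs to at most one team whose block contains $i$. By (5), the slot lies in at most $1+2Lmh\le\Gamma/10$ candidates. By Lemma 2.1, the final prices of the candidates sum to at most $\Gamma qA/5<qN/5$. So at most $N/5$ have price above $q$.

*Reliability.* Call a cell $J$ of $x$ *disturbed* if the $J$-component of $x$ contains a chain of an active plan. This has probability at most $pM\le1/2$. On an undisturbed cell, $x$ avoids all admitted chains. In particular, the candidates of remote chains are reliable.

Now let $x$ be non-remote. For a leg $(J,T)$, the $J$-components of the members of $T$ contain at most $2mM$ chains. The probability that they involve $k$ or more active plans is at most
$$(2mMp)^k\le2^{-k}\le\frac1{4\ell}.$$
So with probability at least $3/4$, every leg's team is met on its block by fewer than $k$ admitted chains.

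In this event, keep $x$ on undisturbed cells and apply Lemma 4.1 on every leg of every disturbed cell. The resulting chain lies in $\Pi_x$ and avoids all admitted chains. By the triangle inequality, its route length is at most $r+Y_x$, where
$$Y_x=(k+2)\sum_{J\text{ disturbed}}b(x,J)+\sum_{\text{legs }(J,T)}\ \sum_{\substack{z\text{ admitted}\\ z\text{ meets }T\text{ in }J}}|z|_J.$$

We count how often a fixed step of an admitted chain $z$ appears in $\sum_xY_x$. If it appears for a leg $(J,T)$, then some chain $y$ in the plan of $z$ shares a slot with a member of $T$ in $J$. There are at most $k+1$ choices of $y$. The block $J$ must be the cell of $y$ containing the step. The $J$-component of $y$ has fewer than $M$ members, so there are fewer than $M$ choices of $T$. By (5), the step appears at most $2(k+1)Mmh$ times.

The admitted chains have expected total length at most $2rpA$. Together with Lemma 4.2, this gives
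$$\sum_x\mathbb E\,Y_x=O(pkMmh^2\,Nr)\le\varepsilon rN/20.$$
Thus $\mathbb E\,Y_x>\varepsilon r/4$ for at most $N/5$ white chains. For every other one, Markov's inequality shows that $\Pi_x$ works with probability at least $1-\frac14-\frac14$. This holds against all admitted chains, and hence against those admitted before the request of $x$.

Some candidate satisfies all three conditions. It was a reliable plan of price at most $q$ when its request arrived, a contradiction. ∎

**Remarks.** Both theorems extend to the node capacities of [13] if each node $v$ hosts $b_v\le b=O(1)$ instances and has capacity $\kappa(v)\ge b_v$. Give each instance $\lfloor\kappa(v)/b_v\rfloor$ slots. The chains of OFF can then be placed with at most $2b$ on each slot. We used their disjointness only in the value of $L$ and in the price estimates, so only constants change.

## 5 Optimality and Approximation

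We first show that the dependence on $\varepsilon$ is nearly optimal. The adversary uses indistinguishable twin requests, as in [15]. To prevent detours, we place them in a network built from a graph of large girth, obtained by the method of Erdős [8].

**Theorem 5.1.** *Let $0\le\varepsilon<1$ and $\mu=\min\{\ell,1/\varepsilon\}$, with $\mu=\ell$ if $\varepsilon=0$. With unit instance capacities, every randomized online algorithm using at most $(1+\varepsilon)r$ hops has ratio $\Omega(\mu/\log(2\mu))$.*

*Proof.* We may assume that $\mu$ is large. Let $k=\lfloor\mu/2\rfloor$.

*A conflict graph.* Take parts $H_1,\dots,H_k$ of a large size $S$, with an independent random perfect matching between each two. Let $\beta=\lceil S(2\ln k+3)\rceil$. A set of $\beta$ vertices, with $\beta_i$ in part $i$, is independent with probability at most
$$\exp\Big(-\sum_{i<j}\beta_i\beta_j/S\Big)\le\exp\Big(-\frac{\beta^2-\beta S}{2S}\Big)\le(ek)^{-\beta}.$$
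There are at most $(ekS/\beta)^\beta\le k^\beta$ such sets. The expected number of cycles of length at most $2k$ is bounded independently of $S$. Deleting an edge from each such cycle, we obtain a graph $H$ of girth above $2k$ and independence number $O(S\log k)$.

*A base network.* Give each vertex $x$ a path $x(1),\dots,x(2k)$ through $2k$ layers. For each edge $xy$ with $x\in H_i$ and $y\in H_j$, identify $x(i+j)$ with $y(i+j)$. Each node lies on at most two paths, and two paths share at most one node.

The path of $x$ is the only walk of at most $2k-1$ hops between its ends. Any other would advance one layer per hop, and its changes of path would trace a closed trail in $H$ with at most $2k$ edges.

*The network.* For $x\in H_i$, give $x(\tau)$ the depth $\min\{i,\max\{0,\tau-i\}\}$. Identified nodes receive the same depth $\min\{i,j\}$. Replace each node by one copy for every binary string whose length is its depth.

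For $x\in H_i$ and $u\in\{0,1\}^i$, add a path $c(x,u)$ through the copies of the nodes of $x$ that are labelled by prefixes of $u$. Each node in layer $\tau$ hosts one slot of type $\tau$. Nodes in the last layer also host one slot of each type above $2k$.

Set $r=2k-1$, so $\varepsilon r<1$. A permitted route between the ends of $c(x,u)$ projects onto the path of $x$. Along such a route each label is a prefix of the next, and the last label is $u$. Hence the route is $c(x,u)$.

*The requests.* Draw uniform bits $u_1,\dots,u_k$. In phase $i$, request the ends of both $c(x,u_1\cdots u_{i-1}0)$ and $c(x,u_1\cdots u_{i-1}1)$, for every $x\in H_i$. Call a request *bad* if its last bit is $u_i$, and *good* otherwise.

Good paths are disjoint: above a node shared by phases $i<j$, their labels differ in bit $i$. So $\mathrm{OPT}\ge kS$. Bad paths of adjacent vertices intersect, so only $O(S\log k)$ bad requests can be admitted. Decisions in phase $i$ are independent of $u_i$. Therefore the algorithm admits equally many good and bad requests in expectation, and its ratio is $\Omega(k/\log k)$. ∎

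Next, the logarithmic bound of [2, 13] survives every slack below one, and randomization is necessary.

**Theorem 5.2.** *For $0\le\varepsilon<1$ and unit instance capacities, randomized online algorithms have ratio $\Omega(\log\ell)$, and deterministic ones have ratio $\Omega(\ell)$.*

*Proof.* Let $2^g$ be the largest power of two not exceeding ℓ. Take a star whose centre hosts one slot of each type. For every dyadic interval $I\subseteq[1,2^g]$, add a leaf $s_I$ hosting the types before $I$ and a leaf $t_I$ hosting the types after $I$. Let $r=2$.

A route from $s_I$ to $t_I$ of fewer than four hops visits no other leaf. It must therefore use the centre's slots for all types in $I$.

In phase $i=0,\dots,g$, request all $2^i$ intervals of length $2^{g-i}$. Let $a_i$ be the expected number admitted in phase $i$. The capacity of the centre gives $\sum_ia_i2^{-i}\le1$. The sequence may stop after any phase $j$, so ratio $\rho$ requires $2^{-j}\sum_{i\le j}a_i\ge1/\rho$. Summing over $j$ yields $(g+1)/\rho\le2$.

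A deterministic algorithm with finite ratio must admit the request of phase 0. It then rejects all $2^g$ requests of the last phase. ∎

Finally, both the slack and the separation of capacities matter offline. Our reductions start from independent set, as in [13], and realize the conflicts in explicit networks. Independent set on $S$ vertices is NP-hard to approximate within $S^{1-\gamma}$, for every $\gamma>0$ [11, 16].

**Theorem 5.3.** *Fix $\gamma>0$.*

*(a) With unit instance capacities and $\varepsilon=0$, approximating OPT within $\ell^{1-\gamma}$ is NP-hard.*

*(b) Fix $\varepsilon<1$. If two instances may share one unit of capacity, finding an $\ell^{1/2-\gamma}$-approximation with routes of length at most $(1+\varepsilon)r$ is NP-hard.*

*In both cases $n$ is polynomial in ℓ.*

*Proof.* Let $H$ be a graph on $\{1,\dots,S\}$ without isolated vertices. We create one request per vertex, so that the feasible request sets are exactly the independent sets.

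(a) Let $\ell=2S$. Give each vertex $x$ nodes $x(1),\dots,x(\ell)$, and identify $x(x+y)$ with $y(x+y)$ for every edge $xy$. Each node in layer $\tau$ hosts one slot of type $\tau$. Join consecutive nodes of $x$ by a segment of $S^3+x^2$ hops.

Give $x(\tau)$ the height $x\tau-x^2$, which respects the identifications. A segment of $x$ then gains height $x$. A path from $x(1)$ to $x(\ell)$ that ever goes back a layer uses at least $\ell+1$ segments, and is longer than the path of $x$. Any other path has $\ell-1$ height gains with average $x$. By strict convexity, the path of $x$ is the unique shortest one.

Attach a pendant path at each $x(1)$ to make all these distances equal to a common $r$, and request the ends. Each request now has exactly one feasible chain. Two of these chains meet exactly when their vertices are adjacent.

(b) Create one type for each incidence $(x,e)$ of $H$, so $S\le\ell\le S^2$. Order the types so that those of $x$ form an interval $I_x$. For each edge $e=xy$, attach to a centre a node of capacity one that hosts the types $(x,e)$ and $(y,e)$.

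Join new nodes $s_x$ and $t_x$ to the centre by separate paths of $R=\lceil2\ell/(1-\varepsilon)\rceil$ hops. They host the types before and after $I_x$, respectively, with ample capacity. Let $r=2R+2\ell$, and request all pairs $(s_x,t_x)$.

A route visiting another request's endpoint has length at least $4R>(1+\varepsilon)r$. So the request of $x$ must use the node of every edge at $x$, and it can do so within $r$ hops. ∎

Construction (b) also applies online. Bartal, Fiat and Leonardi [4] prove a randomized lower bound of $S^{\Omega(1)}$ for online independent set, where the arriving vertices belong to a known $S$-vertex graph. Shared unit capacities therefore force a competitive ratio of $\ell^{\Omega(1)}$ for every $\varepsilon<1$.

## 6 Summary and Conclusion

When each function instance has its own capacity, a small allowance on route length removes the need for large capacities. Theorems 4.3 and 5.1, together with greedy admission, determine the randomized competitive ratio for $0<\varepsilon<1$ as $\min\{\ell,1/\varepsilon\}$, up to factors polylogarithmic in ℓ. Offline, any fixed slack turns polynomial inapproximability into a polylogarithmic approximation.

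We have not optimized the exponent in Theorem 4.3. It remains open whether the ratio $O(\varepsilon^{-1}\log\ell)$ is attainable, and whether a polynomial-time online algorithm can achieve $\varepsilon^{-1}\operatorname{polylog}\ell$.
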